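# Learning Dynamics at the Noise Limit: Exact Thresholds for Identification with Stochastic Actions and Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent explores a deterministic finite automaton whose states have distinct labels. It reads the right label with probability at least $P$ and performs the intended action with probability at least $\theta$. The error distributions are unknown, and there is no reset. Basye, Dean and Kaelbling proved that the automaton can be identified in polynomial time when $2\theta P^2>1$, under three further conditions on the environment and the noise. Under the same conditions we replace their inequality by $P>\frac12$ and $\theta>\frac12$, which is best possible. We then drop all three conditions and again find the exact threshold. Arbitrary strongly connected environments can be identified if and only if either $P\theta>\frac12$, or both $\theta>\frac23$ and $\frac1P+\frac1\theta<3$. Inside these regions, a random walk of length polynomial in the size and hitting time of the environment suffices. Outside them, no experiment of any length does.

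## 1 Introduction

An agent that misreads its surroundings and sometimes moves the wrong way can record a transition incorrectly for three reasons. It may be wrong about where it started, about what it did, or about where it arrived. We ask how frequent these errors can be before the structure of the environment is lost.

Basye, Dean and Kaelbling [1995] treat simultaneous errors in action and observation in their Theorem 3. Their algorithm, CMFO, takes the label seen most often after a given label and command to be the true successor. Its guarantee needs all three parts of a recorded transition to be right together more than half the time, which gives the requirement $\theta P^2>\frac12$. The guarantee also needs a reversible environment, symmetric (*reflexive*) observation errors, and commands that can produce a uniform random walk.

We determine how much noise can really be tolerated. The table summarizes the results for $P,\theta>\frac12$. If either parameter is at most $\frac12$, identification is impossible in every class listed.

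| Strongly connected environments | Can be identified when | Condition is necessary |
|---|---|---|
| reversible and reflexive | $P,\theta>\frac12$ | yes |
| reversible | $\frac1P+\frac1\theta<3$ | yes |
| all | $P\theta>\frac12$, or both $\theta>\frac23$ and $\frac1P+\frac1\theta<3$ | yes |
| no two states with identical transitions | $P,\theta>\frac12$ | yes |
| reflexive | $\theta(1+P)>1$ | yes, if $P^3+P\ge1$ |

For example, suppose that $P=\theta$. The earlier theorem needs this common value to exceed $2^{-1/3}\approx0.794$. The true threshold is $\frac12$ under the same assumptions, and $\frac23$ without them.

The proofs have two stages. First we show that the error in the starting label can always be removed, even when the observation probabilities cannot be determined. Then we decide exactly when the two remaining errors can be undone.

## 2 Formal Model

We use the model of [Basye *et al.*, 1995, Section 5.3]. An environment has a set $Q$ of $n$ states, a set $B$ of $d$ actions, and a transition function $\delta:Q\times B\to Q$. We write $qb$ for $\delta(q,b)$, and we assume throughout that every state is reachable from every other. Each state has its own nominal label and each action its own command, so we identify labels with $Q$ and commands with $B$.

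The noise is given by two unknown row-stochastic matrices.

- In state $q$, the agent sees label $l$ with probability $\Phi(q,l)$, where $\Phi(q,q)\ge P$.
- Command $c$ causes action $b$ with probability $\Psi(c,b)$, where $\Psi(c,c)\ge\theta$.

These draws are made independently at each step. The agent starts in an unknown state, knows the bounds $P$ and $\theta$, and must output $\delta$. Except in Section 5.1, both bounds exceed $\frac12$. We write $\Phi_q$ for row $q$ of $\Phi$, and put

$$\bar P=1-P,\qquad \bar\theta=1-\theta,\qquad \alpha=2P-1,\qquad \gamma=2\theta-1,$$

$$\Delta=\theta\alpha-\bar\theta P=3P\theta-P-\theta .$$

Thus $\Delta>0$ exactly when $\frac1P+\frac1\theta<3$.

An environment is *reversible* if, for all $p$ and $q$, the number of actions leading from $p$ to $q$ equals the number leading from $q$ to $p$. This is the form of reversibility used in the analysis of CMFO. It is *reflexive* if $\Phi$ is symmetric, and *unbiased* if a uniformly random command causes a uniformly random action. Distinct states $p$ and $q$ are *twins* if $pb=qb$ for every $b$.

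The agent is also given an integer $H\ge1$ that bounds the expected time to reach any state from any other under uniformly random commands. In a reversible, unbiased environment we may take

$$H=n^2d. \tag{1}$$

Indeed, the agent then performs a random walk on an undirected multigraph. The commute time between two vertices equals the total degree times their effective resistance [Chandra *et al.*, 1989]. Here the total degree is $nd$ and the resistance is less than $n$.

Finally, a class of environments is *ambiguous* if two of its members have different transition functions but, for suitable distributions of the starting state, give every agent the same distribution of experience. In that case every algorithm succeeds with probability at most $\frac12$ on some member and starting state, however long it runs.

## 3 Earlier Results

The theorem we improve is Theorem 3 of [Basye *et al.*, 1995]; see also [Kaelbling *et al.*, 1992]. It applies to reversible, reflexive, unbiased environments for which

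$$s=\tfrac1z P(2\theta P-1)+P-1$$

is positive, where $z\ge1$ measures how far the walk is from stationarity. It recovers $\delta$ after a number of steps polynomial in $n$, $d$, $1/s$, and the reciprocals of the conductance and the failure probability. Whenever $s>0$, we have $s\le2\theta P^2-1\le\min(\alpha,\gamma)$.

Dean *et al.* [1995] and Ron and Rubinfeld [1997] learn automata with noisy, non-unique labels and no reset. Both rely on exact movement, which lets the agent enter a cycle and sample it repeatedly.

Our environments are partially observable Markov decision processes, and the closest later work uses spectral methods. Recovering hidden parameters as eigenvalues of matrices built from three observations is an idea of Chang [1996], developed by Mossel and Roch [2006] and Anandkumar *et al.* [2012]. Azizzadenesheli *et al.* [2016] and Guo *et al.* [2016] apply such methods to controlled processes with nonsingular transition matrices. Shaw *et al.* [2026] allow some singular actions and use the nonsingular ones to separate states. Jin *et al.* [2020] need no condition on the transitions, but they work with resets and return a policy instead of a transition function.

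These results do not settle our question. Even under the hypotheses of the CMFO theorem, every transition matrix may have rank one. Section 4.1 borrows the three-observation identity from this literature, and shows that diagonal dominance ties each eigenvalue to the right state with no eigenvalue gap and no rank assumption. The twin-free case, Theorem 2(c), is a quantitative adaptation of the classical uniqueness argument for three-way arrays [Leurgans *et al.*, 1993]. To our knowledge, the other thresholds are new.

## 4 Theoretical Results

### 4.1 Removing the Error in the First Observation

#### 4.1.1 Structural and interaction properties

Here we assume only strong connectivity and $P,\theta>\frac12$. The *profile* of a pair $e=(q,c)$ is the distribution of the next label when the agent is truly in state $q$ and issues command $c$:

$$w_e=w_{q,c}=\sum_b\Psi(c,b)\,\Phi_{qb}.$$

If $\delta(e)=x$, then

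$$w_e=\theta\,\Phi_x+\bar\theta\,u \tag{2}$$

for some convex combination $u$ of the rows of $\Phi$. The agent cannot sample a profile directly, because it does not know its true state. Nevertheless, it can estimate every profile to any accuracy $\eta\in(0,1]$.

#### 4.1.2 Algorithms

Given a failure probability $\epsilon$, set

$$R=\frac{8H}{\alpha\gamma},\qquad \kappa=\frac{\alpha^2\eta}{5}.$$

Let $N=N(\eta)$ be the least multiple of $6H$ that is at least $24d^4(R/\kappa)^2(3nd+\ln(6/\epsilon))$. Then

$$N(\eta)=O\!\left(\frac{d^4H^2\,(nd+\ln(1/\epsilon))}{\alpha^6\gamma^2\eta^2}\right). \tag{3}$$

**Procedure PROFILE**

1. Issue $N+1$ independent, uniformly random commands, and record the labels and commands $l_0,c_0,l_1,c_1,\dots,l_{N+1}$.

2. Form the following matrices, with rows indexed by $(i,a)\in Q\times B$ and columns by $j\in Q$. There is one matrix $M_{c,k}$ for each command $c$ and label $k$.
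$$M((i,a),j)=\frac dN\,\#\{t<N:(l_t,c_t,l_{t+1})=(i,a,j)\},$$
$$M_{c,k}((i,a),j)=\frac{d^2}N\,\#\{t<N:(l_t,c_t,l_{t+1},c_{t+1},l_{t+2})=(i,a,j,c,k)\}.$$

3. Call a pair of row vectors $(z,v)$ a *candidate for $q$* if $v$ is a probability vector on $Q$ and
$$v(q)\ge P,\qquad \|z\|_\infty\le R,\qquad \|zM-v\|_1\le\kappa.$$
For each $(q,c,k)$, try the multiples $\lambda$ of $\kappa$ in $[0,1]$ until some candidate for $q$ satisfies
$$\|zM_{c,k}-\lambda v\|_1\le2\kappa .$$
Set $\hat w_{q,c}(k)=\lambda$. If there is no such $\lambda$, report failure.

Each test in step 3 is a linear program. For rational parameters, the computation is therefore polynomial in $N$ and the length of the input.

#### 4.1.3 Analysis

We begin with a standard fact about diagonal dominance.

**Lemma 1** *Let $A$ be a square row-stochastic matrix whose diagonal entries are at least $\rho>\frac12$. For every row vector $v$ and column vector $f$,*
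$$\|vA\|_1\ge(2\rho-1)\|v\|_1,\qquad \|Af\|_\infty\ge(2\rho-1)\|f\|_\infty .$$
*In particular, $A$ is invertible, and the entries of $A^{-1}$ have absolute value at most $1/(2\rho-1)$.*

*Proof.* Write $A=\rho I+(1-\rho)S$ with $S$ row-stochastic. We have $\|vS\|_1\le\|v\|_1$ and $\|Sf\|_\infty\le\|f\|_\infty$, so the triangle inequality gives both bounds. For the last claim, take $v$ to be a row of $A^{-1}$. ∎

Let $X_t$ be the true state at time $t$, and let $\pi(p)$ be the fraction of times $t<N$ with $X_t=p$. For the analysis only, define

$$U((i,a),q)=\sum_{(p,b):\,pb=q}\pi(p)\,\Phi(p,i)\,\Psi(a,b).$$

Let $D_{c,k}$ be the diagonal matrix whose entry at $q$ is $w_{q,c}(k)$.

**Lemma 2** *With probability at least $1-\epsilon$, we have $\pi(p)\ge1/(8H)$ for all $p$, and*
$$\|z(M-U\Phi)\|_1\le\kappa,\qquad \|z(M_{c,k}-UD_{c,k}\Phi)\|_1\le\kappa$$
*for all $c$, all $k$, and all $z$ with $\|z\|_\infty\le R$.*

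*Proof.* We use Azuma's inequality [Azuma, 1967]: a sum of $m$ martingale differences, each of absolute value at most $L$, exceeds $r>0$ with probability at most $\exp(-r^2/(2mL^2))$.

Divide the first $N$ times into blocks of length $2H$. By Markov's inequality, each block contains a visit to $p$ with probability at least $\frac12$, whatever happened before it. The number of such blocks therefore dominates a binomial variable with parameters $N/(2H)$ and $\frac12$. It is less than $N/(8H)$ with probability at most $\exp(-N/(16H))\le\epsilon/(2n)$. So the first assertion fails with probability at most $\epsilon/2$.

Let $\mathcal F_t$ be generated by $X_t$ and everything before time $t$. Given $X_{t+1}$, the label $l_{t+1}$ and the pair $(c_{t+1},l_{t+2})$ are independent of each other and of the past. Hence, if we replace the $t$-th indicator in step 2 by its conditional expectation given $\mathcal F_t$, then $M$ becomes $U\Phi$ and $M_{c,k}$ becomes $UD_{c,k}\Phi$.

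Let $E$ be one of the $nd+1$ difference matrices in the statement. Fix a row vector $\sigma$ and a column vector $\sigma'$ with entries $\pm1$. Then

$$\sigma E\sigma'=\frac1N\sum_{t<N}\bigl(Y_t-\mathbb E[Y_t\mid\mathcal F_t]\bigr),$$

where $|Y_t|\le d^2$ and $Y_t$ is $\mathcal F_{t+3}$-measurable. Within each residue class of $t$ modulo 3, the summands are $N/3$ martingale differences bounded by $2d^2$. Consequently

$$\Pr[\sigma E\sigma'>\kappa/R]\le3\exp\!\left(-\frac{N\kappa^2}{24d^4R^2}\right).$$

There are at most $2^{3nd}$ triples $(E,\sigma,\sigma')$, so these probabilities sum to at most $\epsilon/2$. Finally, the maximum of $\|zE\|_1$ over $\|z\|_\infty\le R$ equals $R\max_{\sigma,\sigma'}\sigma E\sigma'$. ∎

For the rest of Section 4 we assume that the event of Lemma 2 holds.

**Lemma 3** *For each $q$ there is a candidate $(z,\Phi_q)$ for $q$ such that $\|zM_{c,k}-w_{q,c}(k)\Phi_q\|_1\le\kappa$ for all $c$ and $k$.*

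*Proof.* By strong connectivity, there is a pair $(p,b)$ with $pb=q$. Put

$$z(i,a)=\Phi^{-1}(i,p)\,\Psi^{-1}(b,a)/\pi(p).$$

Lemmas 1 and 2 give $\|z\|_\infty\le R$. Summing over $i$ and $a$ shows that $zU$ is the unit vector at $q$. Thus $zU\Phi=\Phi_q$ and $zUD_{c,k}\Phi=w_{q,c}(k)\Phi_q$, and Lemma 2 gives the required bounds. ∎

The linear program may return a vector $v$ far from $\Phi_q$. The next lemma shows that the value of $\lambda$ is right even then.

**Lemma 4** *Let $(z,v)$ be a candidate for $q$ with $\|zM_{c,k}-\lambda v\|_1\le\beta$, and put $\xi=v\Phi^{-1}$. Then*
$$|\xi(q)|\ge\alpha\qquad\text{and}\qquad\sum_p|\xi(p)|\,|w_{p,c}(k)-\lambda|\le\frac{3\kappa+\beta}{\alpha}.$$

*Proof.* Let $\Phi'$ be $\Phi$ with row $q$ replaced by $v$. It is row-stochastic with diagonal entries at least $P$. Define a row vector $r$ by $r(q)=1$ and $r(p)=-\xi(p)$ for $p\ne q$. Then $r\Phi'=\xi(q)\Phi_q$, so Lemma 1 gives

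$$|\xi(q)|=\|r\Phi'\|_1\ge\alpha\|r\|_1\ge\alpha .$$

By Lemma 2 and the hypotheses,

$$\|(zU-\xi)\Phi\|_1\le2\kappa,\qquad\|(zUD_{c,k}-\lambda\xi)\Phi\|_1\le\kappa+\beta.$$

By Lemma 1, removing $\Phi$ from these inequalities costs a factor $1/\alpha$. The entries of $D_{c,k}$ lie in $[0,1]$, so

$$\|\xi D_{c,k}-\lambda\xi\|_1\le\|\xi-zU\|_1+\|zUD_{c,k}-\lambda\xi\|_1\le\frac{3\kappa+\beta}\alpha .\qquad∎$$

**Lemma 5** *PROFILE returns estimates with $\|\hat w_e-w_e\|_\infty\le\eta$ for every pair $e$.*

*Proof.* Some trial value $\lambda$ lies within $\kappa$ of $w_{q,c}(k)$, and it passes the test by Lemma 3. For any $\lambda$ that passes, Lemma 4 with $\beta=2\kappa$ gives $|w_{q,c}(k)-\lambda|\le5\kappa/\alpha^2=\eta$. ∎

### 4.2 Reversible Environments

#### 4.2.1 Structural and interaction properties

The largest entry of a profile need not mark the true successor. For example, let $Q=B=\{0,1,2\}$ and $\delta(q,b)=b$. Let commands 0 and 1 be exchanged with probability $\bar\theta$, let command 2 be exact, and take

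$$\Phi=\begin{pmatrix}P&0&\bar P\\0&1&0\\ \bar P&0&P\end{pmatrix}. \tag{4}$$

This environment is reversible, reflexive and unbiased. Whatever the past, the label after command 0 has distribution $(\theta P,\bar\theta,\theta\bar P)$. When $\theta P<\bar\theta$, CMFO therefore converges to a wrong transition. No sharper analysis of that algorithm can reach our threshold.

Instead we choose all the transitions together. In a reversible environment, every state equals $\delta(e)$ for exactly $d$ pairs $e$. We call a function $Q\times B\to Q$ with this property *balanced*.

#### 4.2.2 Algorithms

Both algorithms begin by running PROFILE.

**Algorithm MATCH** Return a balanced function $f$ that maximizes $\sum_e\hat w_e(f(e))$.

This is an assignment problem between the $nd$ pairs and $d$ copies of each state, so it can be solved in polynomial time [Kuhn, 1955].

**Algorithm RANK** For each state $x$, declare $x$ to be the successor of the $d$ pairs $e$ with the largest values of $\hat w_e(x)$.

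#### 4.2.3 Analysis

Whenever distinct states $x$ and $y$ are fixed, we write

$$g=\Phi(x,x)-\Phi(x,y),\qquad h=\Phi(y,y)-\Phi(y,x).$$

Both are at least $\alpha$. In a reflexive environment, the misleading part of a profile turns out to depend only on the label.

**Lemma 6** *Suppose that $\Phi$ is symmetric, $\delta(e)=x$ and $y\neq x$. Then*
$$w_e(x)-w_e(y)\ \ge\ \theta g-\bar\theta h\ \ge\ \tfrac12\Phi(x,x)-\tfrac12\Phi(y,y)+\alpha\gamma .$$

*Proof.* We claim that $\Phi(j,x)-\Phi(j,y)\ge-h$ for every $j$. This is clear for $j\in\{x,y\}$. For any other $j$, we have $\Phi(y,j)+\Phi(y,x)\le\bar P<\Phi(y,y)$, so symmetry gives $\Phi(j,y)=\Phi(y,j)<h$. This proves the claim, and the first inequality follows from (2).

For the second inequality, write

$$\theta g-\bar\theta h=\tfrac12(g-h)+\tfrac\gamma2(g+h).$$

By symmetry $g-h=\Phi(x,x)-\Phi(y,y)$, and $g+h\ge2\alpha$. ∎

Without symmetry, we compare different profiles at the same label.

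**Lemma 7** *In any environment, if $\delta(e)=x$ and $\delta(e')\ne x$, then $w_e(x)-w_{e'}(x)\ge\Delta$.*

*Proof.* The largest entry of column $x$ of $\Phi$ is $\Phi(x,x)$, and the others are at most $\bar P$. By (2), we have $w_e(x)\ge\theta\Phi(x,x)$ and $w_{e'}(x)\le\theta\bar P+\bar\theta\Phi(x,x)$. The difference is at least $\gamma P-\theta\bar P=\Delta$. ∎

**Theorem 1** *In each of the following cases, the transition function of a reversible environment can be identified with probability at least $1-\epsilon$, using $N(\eta)+1$ steps and polynomial computation.*

*(a) The environment is reflexive and $P,\theta>\frac12$. Here $\eta=\alpha\gamma/4$.*

*(b) $\frac1P+\frac1\theta<3$. Here $\eta=\Delta/4$.*

*Proof.* (a) Let $f$ be a balanced function that differs from $\delta$ at $m\ge1$ pairs. Since both functions are balanced,

$$\sum_e\Phi(\delta(e),\delta(e))=d\sum_x\Phi(x,x)=\sum_e\Phi(f(e),f(e)).$$

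So the unknown diagonal terms cancel when we sum Lemma 6 over the $m$ pairs. This leaves

$$\sum_e\bigl(w_e(\delta(e))-w_e(f(e))\bigr)\ge m\alpha\gamma.$$

Replacing $w$ by $\hat w$ changes the sum by at most $2m\eta<m\alpha\gamma$. Thus $\delta$ is the unique maximizer, and MATCH returns it.

(b) By Lemma 7 and $2\eta<\Delta$, the $d$ pairs leading to $x$ have larger values of $\hat w_e(x)$ than all other pairs. Thus RANK returns $\delta$. ∎

Substituting (1) into (3) gives the direct improvement of the CMFO theorem.

**Corollary 1** *For all $P,\theta>\frac12$, every reversible, reflexive, unbiased environment can be identified with probability at least $1-\epsilon$ from a uniform random walk of length*
$$O\!\left(\frac{n^4d^6\,(nd+\ln(1/\epsilon))}{(2P-1)^8(2\theta-1)^4}\right).$$

This bound does not involve the conductance. Since $s\le\min(\alpha,\gamma)$, it is also polynomial in the parameters of the earlier theorem wherever that theorem applies.

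### 4.3 Arbitrary Environments

#### 4.3.1 Structural and interaction properties

We now assume only strong connectivity. If $\Delta>0$, Lemma 7 still places the pairs leading to $x$ at the top of the ranking by $w_e(x)$. However, we no longer know how many such pairs there are. We do know that there is at least one, so the top pair leads to $x$ and can serve as a reference.

#### 4.3.2 Algorithms

Again, each algorithm begins by running PROFILE.

**Algorithm LARGEST** For each $e$, return a state $x$ that maximizes $\hat w_e(x)$.

**Algorithm ANCHOR**

1. For each state $x$, choose a pair $e_x$ that maximizes $\hat w_e(x)$.

2. Put $\tau=\theta\alpha+\bar\theta\bar P$. For $x\ne y$, compute
$$\hat G(x,y)=\max\{\tau,\ \hat w_{e_x}(x)-\hat w_{e_x}(y)\},$$
$$\hat S_e(x,y)=2\bigl(\hat w_e(x)-\hat w_e(y)\bigr)-\hat G(x,y)+\hat G(y,x).$$

3. For each $e$, return the state $x$ with $\hat S_e(x,y)>0$ for all $y\ne x$.

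Since $\hat S_e(x,y)=-\hat S_e(y,x)$, at most one state qualifies in step 3.

**Algorithm UNMIX**

1. For each $q$, use linear programming to find a single candidate $(z,v)$ for $q$ such that
$$\|zM_{c,k}-\hat w_{q,c}(k)v\|_1\le\kappa+\eta\qquad\text{for all }c\text{ and }k.$$
Make $v$ row $q$ of a matrix $\hat\Phi$.

2. For each $e$, return the position of the largest entry of $\hat w_e\hat\Phi^{-1}$.

#### 4.3.3 Analysis

**Lemma 8** *If $P\le\frac23\le\theta$, $\Delta>0$ and $\eta=\Delta/5$, then ANCHOR returns $\delta$.*

*Proof.* Every state is the successor of some pair. Hence Lemma 7 and $2\eta<\Delta$ give $\delta(e_x)=x$ for all $x$. Define $G$ and $S_e$ as in step 2, with the same pairs $e_x$ but with the true profiles. Then $|\hat S_e-S_e|\le8\eta<2\Delta$. It therefore suffices to prove that $S_e(x,y)\ge2\Delta$ whenever $\delta(e)=x\ne y$.

Put $g^+=\max(g,\bar P)$ and $h^+=\max(h,\bar P)$. For every state $j$,

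$$-h^+\le\Phi(j,x)-\Phi(j,y)\le g^+.$$

Also $\tau\le\theta g+\bar\theta g^+$. Applying (2) to $e$, $e_x$ and $e_y$ in turn gives

$$w_e(x)-w_e(y)\ge\theta g-\bar\theta h^+,$$
$$G(x,y)\le\theta g+\bar\theta g^+,\qquad G(y,x)\ge\max\{\tau,\ \theta h-\bar\theta g^+\}.$$

Therefore

$$S_e(x,y)\ge\theta g-\bar\theta g^+-2\bar\theta h^++\max\{\tau,\ \theta h-\bar\theta g^+\}. \tag{5}$$

Write $g=\alpha+r$ with $r\ge0$. Since $P\le\frac23$, we have $\alpha\le\bar P$, and so $g^+\le\bar P+r$. Since $\theta\ge\frac23$, we have $\theta-2\bar\theta\ge0$.

If $h^+\le P+r/2$, we use the first term of the maximum in (5):

$$S_e(x,y)\ge\theta(\alpha+r)-\bar\theta(\bar P+r)-\bar\theta(2P+r)+\theta\alpha+\bar\theta\bar P=2\Delta+(\theta-2\bar\theta)r .$$

Otherwise $h^+=h>P$, and we use the second term:

$$S_e(x,y)\ge\theta g-2\bar\theta g^++(\theta-2\bar\theta)h\ge\theta\alpha-2\bar\theta\bar P+(\theta-2\bar\theta)(r+P).$$

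Because $P=\alpha+\bar P$, the right side equals $2\Delta+(\theta-2\bar\theta)(r+\bar P)$. In both cases $S_e(x,y)\ge2\Delta$. ∎

**Lemma 9** *If there are no twins and $\eta=\alpha^3\gamma^2/(10n)$, then UNMIX returns $\delta$.*

*Proof.* The linear programs are feasible by Lemmas 3 and 5. Let $(z,v)$ be the solution found for $q$, and put $\xi=v\Phi^{-1}$.

Fix $p\ne q$. Choose $b$ with $pb\ne qb$, and let $k=pb$. The column vector $f(b')=\Phi(pb',k)-\Phi(qb',k)$ has $f(b)\ge\alpha$. By Lemma 1, some command $c$ satisfies

$$|w_{p,c}(k)-w_{q,c}(k)|=|(\Psi f)(c)|\ge\alpha\gamma .$$

Hence $|w_{p,c}(k)-\hat w_{q,c}(k)|\ge\alpha\gamma/2$. Apply Lemma 4 with $\beta=\kappa+\eta$. Since $4\kappa\le\eta$, it gives $|\xi(p)|\le4\eta/(\alpha^2\gamma)$.

The entries of $\xi$ sum to 1, so $v-\Phi_q=\sum_{p\ne q}\xi(p)(\Phi_p-\Phi_q)$. Thus each row of $\hat\Phi-\Phi$ has $\ell_1$ norm at most $8n\eta/(\alpha^2\gamma)$.

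Let $T_e$ be the distribution of the true next state, so that $w_e=T_e\Phi$. Lemma 1 applies to $\hat\Phi$ and yields

$$\|\hat w_e\hat\Phi^{-1}-T_e\|_1\le\frac{\|\hat w_e-T_e\hat\Phi\|_1}{\alpha}\le\frac1\alpha\left(n\eta+\frac{8n\eta}{\alpha^2\gamma}\right)\le\frac{9n\eta}{\alpha^3\gamma}<\gamma .$$

The entry of $T_e$ at $\delta(e)$ exceeds every other entry by at least $\gamma$, so it remains the largest. ∎

**Theorem 2** *In each of the following cases, the transition function of a strongly connected environment can be identified with probability at least $1-\epsilon$, using $O(N(\eta))$ steps and polynomial computation.*

*(a) $P\theta>\frac12$. Here $\eta=(2P\theta-1)/4$.*

*(b) $\theta>\frac23$ and $\frac1P+\frac1\theta<3$. Here $\eta=\min\{\Delta,\theta-\frac23\}/5$.*

*(c) There are no twins and $P,\theta>\frac12$. Here $\eta=\alpha^3\gamma^2/(10n)$.*

*(d) The environment is reflexive and $\theta(1+P)>1$. Here $\eta=\min\{\theta(1+P)-1,\alpha\gamma\}/4$.*

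*Proof.* (a) By (2), the entry of $w_e$ at $\delta(e)$ is at least $P\theta$, so every other entry is at most $1-P\theta$. Thus LARGEST succeeds.

(b) Since $P$ is only a lower bound, we may replace it by $\min(P,\frac23)$. This turns $\Delta$ into $\min\{\Delta,\theta-\frac23\}$ and reduces $\alpha$ by a factor of at most 3. Now apply Lemma 8.

(c) This is Lemma 9.

(d) Let $\delta(e)=x\ne y$, and put $r=\Phi(x,y)=\Phi(y,x)\in[0,\bar P]$. Then $g\ge P-r$ and $h\le1-2r$. Lemma 6 gives

$$w_e(x)-w_e(y)\ge\theta(P-r)-\bar\theta(1-2r).$$

The right side is linear in $r$. It equals $\theta(1+P)-1$ at $r=0$ and $\alpha\gamma$ at $r=\bar P$. It is therefore at least $4\eta$, and LARGEST succeeds. ∎

## 5 Noise Models That Prevent Identification

We now prove the matching impossibility results. An environment that meets given bounds $P$ and $\theta$ also meets smaller ones, so we may raise either parameter before constructing an example.

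In Sections 5.2 through 5.4, the successor $\delta(q,b)$ depends only on $b$. The label after command $c$ is then independent of the past, with a distribution $w_c$. We draw the starting state as though command 0 had just been issued. Two such environments with the same profiles $w_c$ give every agent the same distribution of experience.

### 5.1 Errors half the time

Let $Q=B=\{0,1\}$, and compare $\delta(q,b)=q+b$ with $\delta'(q,b)=q+b+1$, modulo 2. If $\theta\le\frac12$, let $\Phi=I$ and let every entry of $\Psi$ be $\frac12$. If $P\le\frac12$, let $\Psi=I$ and let every entry of $\Phi$ be $\frac12$. From a uniform starting state, the agent sees independent fair bits in both environments. Both are reversible, reflexive, unbiased and free of twins.

### 5.2 Cyclic errors

Suppose that $\frac1P+\frac1\theta\ge3$. Raise $P$ to $\theta/(3\theta-1)$, which is less than 1. Then

$$\theta P=\theta\bar P+\bar\theta P. \tag{6}$$

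Let $Q=B=\mathbb Z_3$. In the first environment $\delta(q,b)=b$. An action error, of probability $\bar\theta$, adds 1 to the command. An observation error, of probability $\bar P$, adds 1 to the label. In the second environment $\delta'(q,b)=b+1$, and both kinds of error subtract 1.

After command $c$, the labels $c$, $c+1$, $c+2$ have probabilities

$$(\theta P,\ \theta\bar P+\bar\theta P,\ \bar\theta\bar P)\qquad\text{and}\qquad(\theta\bar P+\bar\theta P,\ \theta P,\ \bar\theta\bar P)$$

in the two environments. These agree by (6). Both environments are reversible and unbiased.

### 5.3 One-sided errors

Suppose that $\theta\le\frac23$ and $P\theta\le\frac12$. Raise $P$ to $1/(2\theta)$, which lies in $[\frac34,1)$. Take two states with $\Phi_0=(P,\bar P)$ and $\Phi_1=(0,1)$. Actions 0 and 2 lead to state 0, and action 1 leads to state 1. Each command has at most one possible error.

| Command | Error | Profile |
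|---|---|---|
| 0 | none | $(P,\bar P)$ |
| 1 | action 0, with probability $\bar P/P$ | $(\bar P,P)$ |
| 2 | action 1, with probability $\bar\theta$ | $(\frac12,\frac12)$ |

These errors are allowed because $\bar P/P\le\frac13\le\bar\theta$.

Form the *mirror image* of this environment by exchanging the names 0 and 1 among states, labels, actions and commands. The list of profiles is unchanged, but action 2 now leads to state 1.

### 5.4 Reflexive errors without reversibility

Suppose that $P^3+P\ge1$ and $\theta(1+P)\le1$. Raise $\theta$ to $1/(1+P)$, so that $\bar\theta=\theta P$. Take three states with the symmetric matrix (4). Actions 0, 1 and 2 lead to the states of the same names, and action 3 leads to state 0. Put $Z=P^2+\bar P=P+\bar P^2$.

| Command | Error | Profile |
|---|---|---|
| 0 | action 1, with probability $\bar P^2/Z$ | $(P^2,\bar P^2,P\bar P)/Z$ |
| 1 | action 2, with probability $\bar P/Z$ | $(\bar P^2,P^2,P\bar P)/Z$ |
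| 2 | action 1, with probability $\bar P/(1+\bar P)$ | $(\bar P,\bar P,P)/(1+\bar P)$ |
| 3 | action 1, with probability $\bar\theta$ | $\theta\,(P,P,\bar P)$ |

The commands succeed with probabilities $P/Z$, $P^2/Z$, $1/(1+\bar P)$ and $\theta$. All four are at least $\theta$, because $\bar P\le P$ and because $P^2/Z\ge1/(1+P)$ is equivalent to $P^3+P\ge1$. The mirror image is also reflexive and has the same profiles, but its action 3 leads to state 1.

### 5.5 The thresholds

**Theorem 3** *If $P\le\frac12$ or $\theta\le\frac12$, each class below is ambiguous. For $P,\theta>\frac12$, the following hold.*

*(a) The reversible, reflexive environments can be identified, as can the environments without twins.*

*(b) The reversible environments can be identified if and only if $\frac1P+\frac1\theta<3$. The threshold is the same if they are also required to be unbiased.*

*(c) The strongly connected environments can be identified if and only if $\theta>\theta^*(P)$, where*
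$$\theta^*(P)=\begin{cases}P/(3P-1)&\text{if }\frac12<P\le\frac23,\\ 2/3&\text{if }\frac23\le P\le\frac34,\\ 1/(2P)&\text{if }\frac34\le P\le1.\end{cases}$$

*(d) If $P^3+P\ge1$, the reflexive environments can be identified if and only if $\theta(1+P)>1$.*

*In every positive case, the polynomial bounds of Theorems 1 and 2 apply. In every negative case, the class is ambiguous.*

*Proof.* Section 5.1 proves the first sentence. Part (a) is Theorems 1(a) and 2(c). Part (b) follows from Theorem 1(b) and Section 5.2. Part (d) follows from Theorem 2(d) and Section 5.4.

For (c), suppose first that $\theta>\theta^*(P)$. If $P\le\frac34$, then $\theta>\frac23$ and $\frac1P+\frac1\theta<3$, so Theorem 2(b) applies. If $P\ge\frac34$, Theorem 2(a) applies.

Now suppose that $\theta\le\theta^*(P)$. If $P\le\frac23$, then $\frac1P+\frac1\theta\ge3$, and Section 5.2 applies. If $P\ge\frac23$, then $\theta\le\frac23$ and $P\theta\le\frac12$, and Section 5.3 applies. ∎

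## 6 Discussion and Open Problems

Theorem 2 needs some parameter such as $H$. Consider states $1,\dots,n$, with one action that advances to the next state and one that returns to state 1. Let each command cause the other action with probability $\bar\theta>0$. Starting from state 1, any agent reaches state $n$ within $N$ steps with probability at most $N\theta^{n-1}$. Learning the transitions out of that state therefore takes exponentially many steps.

Our thresholds are exact, but we do not claim that the walk lengths are optimal, and we have not tested the algorithms experimentally. Three questions remain.

- What are the optimal exponents of $n$, $2P-1$ and $2\theta-1$ in Corollary 1?
- What is the threshold for reflexive environments that need not be reversible when $P^3+P<1$, that is, for $P$ below about $0.682$?
- Can directed exploration replace $H$ by the hitting time of the best strategy that knows the environment but sees only noisy labels?

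## 7 Conclusions

Under the structural assumptions of Basye, Dean and Kaelbling, identification requires only that observations and actions each be correct more than half the time. The error in the starting label can be removed by looking one step further into the past. The bias caused by the other two errors cancels when all the transitions are chosen together. Without those assumptions, errors in action and observation can combine to imitate a different automaton. This is possible only when some states are twins, and it occurs exactly on and below the curve $\theta^*$.

## References

[Anandkumar *et al.*, 2012] A. Anandkumar, D. Hsu, and S. M. Kakade. A method of moments for mixture models and hidden Markov models. In *Conference on Learning Theory*, 2012.

[Azizzadenesheli *et al.*, 2016] K. Azizzadenesheli, A. Lazaric, and A. Anandkumar. Reinforcement learning of POMDPs using spectral methods. In *Conference on Learning Theory*, 2016.

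[Azuma, 1967] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.

[Basye *et al.*, 1995] K. Basye, T. Dean, and L. P. Kaelbling. Learning dynamics: System identification for perceptually challenged agents. *Artificial Intelligence*, 72:139–171, 1995.

[Chandra *et al.*, 1989] A. K. Chandra, P. Raghavan, W. L. Ruzzo, R. Smolensky, and P. Tiwari. The electrical resistance of a graph captures its commute and cover times. In *ACM Symposium on Theory of Computing*, 1989.

[Chang, 1996] J. T. Chang. Full reconstruction of Markov models on evolutionary trees: Identifiability and consistency. *Mathematical Biosciences*, 137:51–73, 1996.

[Dean *et al.*, 1995] T. Dean, D. Angluin, K. Basye, S. Engelson, L. Kaelbling, E. Kokkevis, and O. Maron. Inferring finite automata with stochastic output functions and an application to map learning. *Machine Learning*, 18:81–108, 1995.

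[Guo *et al.*, 2016] Z. D. Guo, S. Doroudi, and E. Brunskill. A PAC RL algorithm for episodic POMDPs. In *Artificial Intelligence and Statistics*, 2016.

[Jin *et al.*, 2020] C. Jin, S. M. Kakade, A. Krishnamurthy, and Q. Liu. Sample-efficient reinforcement learning of undercomplete POMDPs. In *Advances in Neural Information Processing Systems*, 2020.

[Kaelbling *et al.*, 1992] L. Kaelbling, K. Basye, and T. Dean. Learning labelled graphs from noisy data. In *Seventh Yale Workshop on Adaptive and Learning Systems*, 1992.

[Kuhn, 1955] H. W. Kuhn. The Hungarian method for the assignment problem. *Naval Research Logistics Quarterly*, 2:83–97, 1955.

[Leurgans *et al.*, 1993] S. E. Leurgans, R. T. Ross, and R. B. Abel. A decomposition for three-way arrays. *SIAM Journal on Matrix Analysis and Applications*, 14:1064–1083, 1993.

[Mossel and Roch, 2006] E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability*, 16:583–614, 2006.

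[Ron and Rubinfeld, 1997] D. Ron and R. Rubinfeld. Exactly learning automata of small cover time. *Machine Learning*, 27:69–96, 1997.

[Shaw *et al.*, 2026] S. Shaw, T. Manderson, C. Kessens, and N. Roy. Toward learning POMDPs beyond full-rank actions and state observability. arXiv:2601.18930, 2026.
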